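# Learning minimal probabilistic residual automata from polynomial time and data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic Residual Finite State Automata (PRFA) are known to be identifiable from words given with their exact probabilities, with a sample polynomial in the size of the minimal *prefix* PRFA. We show that this size can be doubly exponential in the number $n$ of states of the minimal PRFA. We then give a polynomial time algorithm which identifies a minimal PRFA with rational weights, over $k$ letters, from $O(kn^2)$ words of total length $O(kn^3)$. Both bounds are optimal among bounds that do not depend on the weights. Hence PRFA have characteristic samples of polynomial size, unlike their non probabilistic counterparts. One word of the sample serves as a hint, and we prove that it cannot be dispensed with unless P = NP.

## Introduction

Non deterministic automata can be much smaller than deterministic ones. Inference benefits from this only if the data and the time it needs are measured against the small representation. The usual criterion is identification from polynomial time and data [1]. Residual Finite State Automata (RFSA) do not meet it, although they have canonical minimal forms [2].

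Esposito, Lemay, Denis and Dupont [3] introduced PRFA, the probabilistic version of RFSA. Their algorithm `lmpPRFA` identifies a target $L$ from $O(k\,\mathrm{Card}(Pm(L))^2)$ words given with their prefix probabilities, where $Pm(L)$ is the state set of the minimal prefix PRFA ([3], Lemma 1 and Theorem 6). The output can then be reduced efficiently to a canonical form [4], but the sample still has to contain all of $Pm(L)$.

Later algorithms for residual automata work from sample estimates ([5], [6], [7]). Multiplicity automata can be learned exactly ([8], [9]), but their weights may be negative. General low rank distributions can be learned from conditional queries ([10], [11]), but only approximately, and not in the form of a probabilistic automaton. To our knowledge, no characteristic sample polynomial in the size of the minimal PRFA was known.

There are two obstacles. The shortest word defining a state may have exponential length, so a small sample cannot exhibit the states. Moreover, deciding whether an automaton is residual is PSPACE-hard [12], so a learner cannot check a guess. We overcome the first by showing that a minimal PRFA is a non singular solution of a quadratic system, and can therefore be rebuilt from its image modulo a small prime. We overcome the second by comparing guesses with one another: the correct one spans the least polytope.

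The support of the target and this modular image are written in one word of the sample. Passing information through the spelling of an example is a known device in teaching models ([13], [14]). Here the word is in general too short to describe the target, since its length is bounded independently of the weights. The learner also withstands any number of false hints.

Sections 1 and 2 recall what we need on PRFA and linear representations. Section 3 characterizes minimal PRFA by equations. Section 4 shows that prefix PRFA can be doubly exponentially larger than minimal ones. Section 5 contains the algorithm and the main result, Theorem 3. Section 6 shows that this result is optimal in three respects.

## 1 Probabilistic Automata and Rich Samples

Let $\Sigma$ be an alphabet of $k\ge2$ letters. Words are ordered by length, then lexicographically. A *stochastic language* is a probability distribution $L$ on $\Sigma^*$. For a summable function $f$ on $\Sigma^*$, let $\bar f(u)=\sum_w f(uw)$. The map $f\mapsto\bar f$ is injective, since $f(u)=\bar f(u)-\sum_a\bar f(ua)$.

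Let $f_u(w)=L(uw)$. When $\bar L(u)>0$, the *residual* $u^{-1}L$ is $f_u/\bar L(u)$. The convex hull of the residuals is denoted by $C(L)$.

A *probabilistic finite automaton* (PFA) $\langle\Sigma,Q,\varphi,\iota,\tau\rangle$ has non negative weights with $\sum_q\iota(q)=1$ and $\tau(q)+\sum_{a,q'}\varphi(q,a,q')=1$, and it stops almost surely from every state. The language generated from $q$ is $L_q$, and the PFA generates $L=\sum_q\iota(q)L_q$. Its *support* is $N=(Q,I,\delta)$, where $I=\{q\mid\iota(q)>0\}$ and $\delta(q,a)=\{q'\mid\varphi(q,a,q')>0\}$. The residual $u^{-1}L$ is a convex combination, with positive coefficients, of the $L_q$ with $q\in\delta(I,u)$.

A *PRFA* is a PFA in which every $L_q$ is a residual of $L$. Its state languages therefore have convex hull $C(L)$. We use Theorems 1, 2 and 4 of [3] in the following form: $L$ is generated by a PRFA if and only if $C(L)$ is a polytope, and a minimal PRFA then has exactly one state for each vertex. The *base* $\mathcal B_L$ consists of the least word defining each vertex.

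**Lemma 1.** *For every state $q$ of a minimal PRFA, there is a word $u$ such that $\delta(I,u)=\{q\}$.*

*Proof.* Let $L_q=u^{-1}L$. This vertex is a convex combination, with positive coefficients, of the distinct vertices $L_{q'}$ with $q'\in\delta(I,u)$. So only $q$ occurs. □

A *rich sample* of $L$ is a finite set $S$ of pairs $(u,\bar L(u))$. When its values are rational, $\|S\|$ is its length in bits. A sample is *characteristic* for an algorithm if the algorithm identifies $L$ on every rich sample of $L$ that contains it.

A rational number *has $b$ bits* if its numerator and denominator are smaller than $2^b$ in absolute value. We say that $L$ *has size $(n,b)$* if it has a minimal PRFA with $n$ states whose weights have $b$ bits.

Every rich sample is consistent with a deterministic *tree automaton*. On the prefixes of its words, let $m(u)=\bar L(u)$ if $u=\varepsilon$ or $u$ occurs in $S$, and let $m(u)=\sum_a m(ua)$ otherwise. Set $m=0$ outside this tree. Induction from the leaves gives $m\le\bar L$. Hence the numbers $m(u)-\sum_a m(ua)$ form a finitely supported distribution which agrees with $S$.

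## 2 Linear representations

This section is classical. The procedure below is the exact version of the algorithm DEES [9]; see also [8].

Let $L$ have a minimal PRFA with $n$ states. The functions $f_u$ span a space of dimension $d\le n$, and $d$ is also the rank of the matrix $(\bar L(uw))_{u,w}$. Let $U$ (resp. $W$) be the set of words whose row (resp. column) is not a linear combination of those of smaller words. Both sets have $d$ elements. As the order is compatible with concatenation, $U$ is closed under prefixes and $W$ under suffixes. An element $f$ of the space is determined by the values of $\bar f$ on $W$.

We identify each element of the space with its row vector of coordinates in the basis $(f_u)_{u\in U}$. Let $x_0$ be the vector of $L$, let $A_a$ be the matrix with rows $(f_{ua})_{u\in U}$, and let $e$ be the column $(\bar L(u))_{u\in U}$. Write $A_w$ for the product of the matrices along $w$. If $x$ represents $f$, then $xA_w$ represents $v\mapsto f(wv)$, and $xA_we=\bar f(w)$.

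**Lemma 2.** *The set $H(L)=(U\cup U\Sigma)W$ has at most $(k-1)d^2+2d$ words, all shorter than $2d$. A polynomial time procedure computes $(x_0,(A_a),e)$ from any rich sample containing these words.*

*Proof.* If $u\in U$ and $aw\in W$, then $u(aw)=(ua)w$ with $w\in W$. So every word of $H(L)$ lies in $U$ or in $(U\Sigma\setminus U)W$, and $U\Sigma\setminus U$ has $(k-1)d+1$ elements. The words of $U$ and $W$ are shorter than $d$.

Start with $U'=\{\varepsilon\}$ and repeatedly take the least untreated word $v$ of $U'\Sigma$. Consider the equations
$$\bar L(vw)=\sum_{u\in U'}\alpha_u\bar L(uw),$$
one for each $w$ such that all these values are in the sample. If they have no real solution, add $v$ to $U'$. Otherwise record a solution.

By induction, $U'=\{u\in U\mid u<v\}$, and every $w\in W$ contributes an equation. So the solutions are exactly the true relations $f_v=\sum\alpha_uf_u$. The procedure thus finds $U$ and all the rows of the $A_a$. On an arbitrary sample, only prefixes of sample words can enter $U'$, so the time is always polynomial. □

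## 3 Characterization of minimal PRFA

**Definition 1.** *Let $N=(Q,I,\delta)$ be any support. The system $E(N)$ has as unknowns a row vector $v_q$ of dimension $d$ for each $q\in Q$, a scalar $\iota(q)$ for each $q\in I$, and a scalar $\varphi(q,a,q')$ for each $q'\in\delta(q,a)$. Its equations are*
$$v_qe=1,\qquad x_0=\sum_{q\in I}\iota(q)v_q,\qquad v_qA_a=\sum_{q'\in\delta(q,a)}\varphi(q,a,q')v_{q'}. \tag{1}$$
*A real solution is* admissible *if $\iota\ge0$ and $\varphi\ge0$. Its* polytope *is the convex hull of the $v_q$.*

A PRFA of $L$ gives an admissible solution for its own support, with $v_q=L_q$. For any solution, with values in any commutative $\mathbb R$-algebra, induction on $u$ gives
$$x_0A_u=\sum_{q\in\delta(I,u)}c_q(u)\,v_q,\qquad\sum_{q\in\delta(I,u)}c_q(u)=\bar L(u). \tag{2}$$
Here $c_q(u)$ is the total weight of the paths labelled $u$ from $I$ to $q$, initial weights included. The second equality is the first one multiplied by $e$.

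### 3.1 The least polytope

**Lemma 3.** *The polytope of every admissible solution contains $C(L)$. If it equals $C(L)$ and $\mathrm{Card}(Q)=n$, then the solution, completed by $\tau(q)=1-\sum_{a,q'}\varphi(q,a,q')$, is a minimal PRFA of $L$.*

*Proof.* The first claim follows from (2). In the second, the $v_q$ are the vertices of $C(L)$, so each represents a residual $R_q$. By (1), $\sum_{q'}\varphi(q,w,q')=v_qA_we=\bar R_q(w)$ for every word $w$. Hence $\tau(q)=R_q(\varepsilon)\ge0$ and
$$\sum_{q'}\varphi(q,w,q')\tau(q')=\bar R_q(w)-\sum_a\bar R_q(wa)=R_q(w).$$
So $q$ generates $R_q$. Finally, (1) gives $\sum\iota(q)=1$ and $\sum\iota(q)R_q=L$. □

This already gives a first improvement on [3], which holds for real weights and uses no hint.

**Proposition 1.** *A minimal PRFA of $L$ can be computed, with polynomially many arithmetic operations and linear programs, from any rich sample containing $H(L)\cup\mathcal B_L$. This set has at most $(k-1)n^2+3n$ words.*

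*Proof.* Apply Lemma 2 and compute $x_0A_u/\bar L(u)$ for each sample word $u$ with $\bar L(u)>0$. These points lie in $C(L)$ and include its vertices, which are therefore their extreme points. Take these as the $v_q$ and solve (1), with the complete support, for $\iota,\varphi\ge0$. Lemma 3 concludes. □

The words of $\mathcal B_L$ may be exponentially long. The next result will let us do without them.

### 3.2 Rigidity

**Definition 2.** *A minimal PRFA is* basic *if the languages of the states of $I$ are linearly independent, and so are those of each set $\delta(q,a)$.*

Such a PRFA always exists. By Carathéodory's theorem for cones, $L$ and each function $w\mapsto L_q(aw)$ are positive combinations of linearly independent vertices. Lemma 3 applies to these coefficients.

**Theorem 1.** *Let $N$ be the support of a basic minimal PRFA of $L$, and let $z^*$ be the corresponding solution of $E(N)$. Then $z^*$ is the only solution, and the Jacobian matrix of $E(N)$ at $z^*$ has linearly independent columns.*

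*Proof.* Consider a solution with values in a commutative $\mathbb R$-algebra. For a state $q$, choose $u$ as in Lemma 1, so that $\bar L(u)>0$. By (2), $x_0A_u=\bar L(u)v_q$. Hence $v_q=v_q^*$ for every $q$. The remaining equations are linear in $\iota$ and $\varphi$, and they determine these unknowns because the PRFA is basic. So the solution is $z^*$.

Now let $y$ be in the kernel of the Jacobian matrix. Then $z^*+ty$ is a solution in the algebra $\mathbb R[t]/(t^2)$. Therefore $y=0$. □

The long words of Lemma 1 occur only in this proof. The system $E(N)$ itself is small.

## 4 Size of prefix PRFA

The following construction is used here and in Section 6. A *token system* consists of a finite set $T$ of tokens, a non zero vector $y_0\in\mathbb N^T$, and a matrix $M_a\in\mathbb N^{T\times T}$ for each letter $a$ of an alphabet $\Gamma$. We write vectors as sums of tokens, and describe $M_a$ by the image of each token. The vectors $y_0M_u$ are called *reachable*.

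Let $Z$ be one more than the largest row sum of $\sum_aM_a$. The associated PFA has states $T\cup\{f\}$, alphabet the disjoint union of $\Gamma$ and $T$, and initial weights proportional to $y_0$. It has $\varphi(t,a,t')=M_a(t,t')/Z$. With its remaining probability, which is positive, the state $t$ emits the letter $t$ and moves to $f$, where $\tau(f)=1$.

Only $t$ generates the word $t$, and only $f$ generates $\varepsilon$, so the state languages are linearly independent. The residuals are $L_f$ and the mixtures of the $L_t$ whose weights are proportional to a non zero reachable vector. Consequently, if the cone spanned by the reachable vectors is generated by $r$ of them, the language has a PRFA with at most $r+1$ states. If a positive multiple of every token is reachable, the PFA is itself a minimal PRFA.

Recall that $Pm(L)$ is the set of words whose residual is defined and is not a convex combination of residuals of smaller words.

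**Theorem 2.** *For every $m\ge1$, there is a language $L$ on $6m+8$ letters, of size $(2m+5,O(\log(m+1)))$, such that $\mathrm{Card}(Pm(L))\ge2^{2^m-1}$ and $\mathcal B_L$ contains a word of length at least $2^m$.*

*Proof.* The tokens are the counter tokens $(j,0)$ and $(j,1)$ for $1\le j\le m$, an error token $J$, and $X_1,X_2,X_3$. Let $y_0=\sum_j(j,0)+X_1+X_2+X_3$. Every letter of $\Gamma$ fixes $J$.

For $1\le i\le m$ and $\beta\in\{0,1\}$, the letter $a_{i,\beta}$ increments the counter at position $i$:

- for $j<i$, it maps $(j,1)$ to $(j,0)$ and $(j,0)$ to $J$;
- it maps $(i,0)$ to $(i,1)$ and $(i,1)$ to $J$, and it fixes the counter tokens with $j>i$;
- it transforms $s^2X_1+stX_2+t^2X_3$ by replacing $(s,t)$ with $(s+t,t)$ if $\beta=0$, and with $(s,s+t)$ if $\beta=1$. This is a linear map with coefficients in $\mathbb N$.

For each token $g$, the letter $r_g$ maps every $(j,1)$ to $g$, every $(j,0)$ to $J$, and the $X_i$ to $0$.

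A word of $\Gamma^*$ of length less than $2^m$ avoids $J$ exactly when it counts correctly from zero, with arbitrary choices of $\beta$. Call such a word *correct*. After a correct word of length $2^m-1$, the letter $r_g$ produces $m\,g$. So the PFA is a minimal PRFA. No word shorter than $2^m$ produces a multiple of $X_1$, which proves the claim on $\mathcal B_L$.

Distinct correct words give distinct pairs $(s,t)$ of coprime positive integers, since Euclid's subtractive algorithm recovers the sequence of the $\beta$. Let $u$ be correct, with pair $(s_0,t_0)$. A decomposition of its residual over smaller words can involve only correct words, as it contains neither $J$ nor $f$. Consider the linear form with coefficients $t_0^2,-2s_0t_0,s_0^2$ on $X_1,X_2,X_3$. Its value on a correct word is $(t_0s-s_0t)^2$, which is zero for $u$ and positive for all the others. So no decomposition exists, and $u\in Pm(L)$. There are $2^{2^m-1}$ correct words of length $2^m-1$. □

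## 5 Learning minimal PRFA

### 5.1 Hints

Let $L$ have size $(n,b)$. Fix a basic minimal PRFA of $L$, with support $N$ and solution $z^*$.

**Lemma 4.** *There is an absolute constant $c$ with the following properties. The coefficients of $E(N)$ and the coordinates of $z^*$ are rationals with $(nkb)^c$ bits. There is a prime $p\le(nkb)^c$ which divides none of their denominators, and modulo which the Jacobian matrix at $z^*$ has independent columns.*

*Proof.* For $|u|<2n$, the numbers $\bar L(u)$ and $\bar L_q(u)$ have polynomially many bits, as they can be computed in the minimal PRFA with $b$-bit weights. The rows of the $A_a$ and the vectors $v_q^*$ are the unique solutions of linear systems with these coefficients, one equation for each word of $W$. In turn, $\iota^*$ and $\varphi^*$ are the unique solutions of the linear equations in (1). Cramer's rule gives the first claim.

By Theorem 1, the Jacobian matrix has a non zero maximal minor. Multiply its numerator by all the denominators above. The product is a non zero integer with $\ell$ bits, where $\ell$ is polynomial in $nkb$. It has at most $\ell$ prime factors, so one of the first $\ell+1$ primes is suitable. □

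The next lemma is standard Hensel lifting. We use rational reconstruction ([15], Section 5.10): a rational with $B$ bits can be recovered in polynomial time from its residue modulo any integer larger than $2^{2B+1}$ and coprime to its denominator.

**Lemma 5.** *Given $E(N)$, the prime $p$ of Lemma 4, $z^*\bmod p$ and an integer $B\ge(nkb)^c$, one can compute $z^*$ in time polynomial in $B$ and in the length of these data.*

*Proof.* Write the system as $F(z)=0$, and let $D$ be its Jacobian matrix at $z^*$. From $z^*\bmod p$, compute an integer matrix $G$ with $GD\equiv\mathrm{Id}\pmod p$. Suppose $z\equiv z^*\pmod{p^j}$ with $j\ge1$. Since $F$ is quadratic, $F(z)\equiv D(z-z^*)\pmod{p^{j+1}}$, and so
$$z-GF(z)\equiv z^*\pmod{p^{j+1}}.$$
Iterate, reducing modulo $p^{j+1}$ each time, until the modulus exceeds $2^{2B+1}$. Then reconstruct each coordinate. □

**Definition 3.** *A* hint *is a binary encoding, on the first two letters of $\Sigma$, either of a support $\langle N\rangle$ or of a triple $\langle N,p,(\rho_q)_{q\in Q}\rangle$, where $p$ is a prime and the $\rho_q$ are vectors of residues modulo $p$. The* hint of $L$ *is*
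$$h_L=\begin{cases}\langle N\rangle&\text{if }b\ge2^n,\\ \langle N,p,(v_q^*\bmod p)_{q\in Q}\rangle&\text{otherwise, with }p\text{ as in Lemma 4.}\end{cases}$$

A support takes $O(kn^2)$ bits. In the second case, $\log p=O(n+\log k)$ and there are at most $n^2$ residues. Hence
$$|h_L|=O(kn^2+n^3), \tag{3}$$
whatever the value of $b$.

### 5.2 `minPRFA` Algorithm

In the loop below, a hint is abandoned as soon as a step cannot be carried out. If the first step fails, the tree automaton is returned.

```
minPRFA
input  : a rich sample S with rational values
output : a PFA consistent with S

begin
  compute (x0, (A_a), e) by Lemma 2;  Sol ← ∅
  for each word of S that is a hint, with support N = (Q, I, δ), do
    if the hint is <N> and 2^Card(Q) ≤ ||S|| then
      by the subset construction, find shortest words u_q with δ(I, u_q) = {q}
      v_q ← x0 A_{u_q} / (x0 A_{u_q} e) for each q
      solve the linear equations of E(N) for ι and φ
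    else if the hint is <N, p, (ρ_q)> then
      with v_q = ρ_q, solve E(N) modulo p for ι and φ
      lift the result by Lemma 5, with B = (Card(Q)·k·||S||)^c
    end if
    if the result is an admissible solution of E(N) then add it to Sol
  end for
  among the elements of Sol whose polytope is contained in all the others,
    choose one with the fewest states
  if it exists and defines a PFA consistent with S then return this PFA
  else return the tree automaton of S
end
```

**Theorem 3.** *Algorithm `minPRFA` runs in time polynomial in $\|S\|$ and $k$, and it always returns a PFA consistent with $S$. For every language $L$ of size $(n,b)$, there is a set $X_L$ of at most $(k-1)n^2+2n+1$ words, of total length $O(kn^3)$, with the following property. On every rich sample $S$ of $L$ which contains the words of $X_L$ and satisfies $\|S\|\ge b$, the algorithm returns a minimal PRFA of $L$.*

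*In particular, $L$ has a characteristic sample whose length in bits is polynomial in $n$, $k$ and $b$.*

The condition $\|S\|\ge b$ only gives the algorithm time to handle numbers of the size of the target weights. Any additional pairs can be used to meet it.

*Proof.* Let $X_L=H(L)\cup\{h_L\}$. The bounds on $X_L$ follow from Lemma 2 and (3). Let $S$ be as in the statement. By Lemma 2, the first step computes the true representation of $L$.

**The target enters `Sol`.**
Suppose $b\ge2^n$. Then $2^n\le\|S\|$, and the words $u_q$ exist by Lemma 1. By (2), the algorithm computes the vectors $v_q^*$. By Theorem 1, it then finds $\iota^*$ and $\varphi^*$.

Suppose $b<2^n$. Once the $v_q$ are fixed, the equations for $\iota$ and $\varphi$ are linear, and their matrix consists of columns of the Jacobian matrix. These columns are independent modulo $p$, so the algorithm finds $z^*\bmod p$. Since $B\ge(nkb)^c$, Lemma 5 yields $z^*$.

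**False hints do no harm.**
Every element of `Sol` is an admissible solution, so by Lemma 3 its polytope contains $C(L)$. The polytope of $z^*$ is $C(L)$. Hence the chosen element exists and has polytope $C(L)$. It has at most $n$ states because $z^*$ has $n$, and at least $n$ because $C(L)$ has $n$ vertices. By Lemma 3 it is a minimal PRFA of $L$, so it passes the last test.

**Complexity.**
Let $S$ now be arbitrary. It contains at most $\|S\|$ hints, and $\mathrm{Card}(Q)$ and $\log p$ are bounded by the length of the hint. The subset construction is run only when there are at most $\|S\|$ subsets, so $|u_q|\le\|S\|$. The lifting precision $B$ is polynomial. All other steps are linear algebra, reachability tests and, for inclusions between polytopes, linear programs, on numbers with polynomially many bits.

**The characteristic sample.**
Take the pairs for the words of $X_L$ and for one word of length $b$. Every sample containing them satisfies $\|S\|\ge b$. Each value $\bar L(u)$ has a number of bits polynomial in $|u|,n,k,b$. □

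*Example 1.* For the languages of Theorem 2, the characteristic samples of [3] have at least $2^{2^m-1}$ pairs, and `lmpPRFA` returns at least that many states. Proposition 1 uses $O(m^3)$ pairs, some with words of length at least $2^m$. Algorithm `minPRFA` returns the $2m+5$ states from $O(m^3)$ pairs containing $O(m^4)$ letters in all. For large $m$, it thus recovers states that no word of its sample defines.

## 6 Optimality

### 6.1 Size of the sample

**Theorem 4.** *Let $n\ge5$ and $m=\lfloor(n-1)/4\rfloor$. Consider any algorithm, with no time limit. Suppose that each language $L$ having a rational PRFA with at most $n$ states is assigned a set $X_L$ of words, of total length bounded by a function of $n$ and $k$. Suppose that the algorithm identifies $L$ on every large enough rich sample containing $X_L$. Then some $X_L$ contains at least $km^2-1$ words of length at least $m$.*

*Proof.* Let $0$ and $1$ be two letters, and let $D$ be a positive integer. Give each of the $km^2$ words $0^{m+i}1a0^j1$, where $0\le i,j<m$ and $a\in\Sigma$, a probability in $\{0,1,\dots,D\}/(2km^2D)$. Give the remaining mass to $10^{m-1}1$. This defines $(D+1)^{km^2}$ languages.

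The non empty prefixes of $10^{m-1}1$ define $m+1$ residuals, namely the point masses at $\varepsilon$ and at the words $0^j1$. The words $0^t$ with $t<2m$ and the words $0^{m+i}1$ define at most $3m$ more. Every other residual is a mixture of these point masses. So each language has a rational PRFA with at most $4m+1\le n$ states.

The values $\bar L(u)$ with $|u|<m$ are determined by $\bar L(0)$, and every value is a multiple of $1/(2km^2D)$. The number of possible sets $X_L$ is bounded independently of $D$. If the conclusion failed, there would be only $O(D^{km^2-1})$ possible sets $X_L$ together with their values. For large $D$, two distinct languages would share them. Adding long words, which have probability zero in both, gives a sample on which the algorithm must identify both languages. □

### 6.2 Need for a hint

In the next two results the alphabet is part of the input. We use a standard fact [16]: given rational automata, one can compute in polynomial time a set of words on which every linear relation between their state languages can be tested.

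**Theorem 5.** *Suppose that an algorithm, given a rational PFA for a language $L$ of size $(n,b)$, returns a rational PRFA of $L$ in time polynomial in the length of its input, $n$ and $b$. Then* P = NP.

*Proof.* Consider a CNF formula on $m$ variables. We may assume that the assignment $1^m$ does not satisfy it. Let $x$ be its lexicographically least satisfying assignment, or $x=1^m$ if there is none.

The tokens are $F$, $J$ and the literals $(j,0),(j,1)$. For a bit string $s$ of length at most $m$, let $[s]=F+\sum_{j\le|s|}(j,s_j)$. The initial vector is $[0^m]$.

Let $G_0$ consist of the literals, $J$ and $F+J$. For $g\in G_0$, a letter $r_g$ maps $F$ to $g$ and the other tokens to $0$. For each position $i$, clause $\kappa$ and bit $\beta$, a letter $(i,\kappa,\beta)$ acts as follows:

- it fixes $J$;
- it maps $F$ to $F+(i,0)$ if $\beta=0$, and to $F+(i,1)+\sum_{j>i}(j,0)$ if $\beta=1$;
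- it maps to $J$ the literals satisfying $\kappa$, the literal $(i,1)$, and the literals $(j,0)$ with $j>i$;
- it fixes every other literal at a position $j<i$, and erases the remaining ones.

Let $G=G_0\cup\{[x]\}\cup\{[s0]\mid s1\text{ is a prefix of }x\}$. We show that $G$ generates the cone of the reachable vectors.

**Every element of $G$ is reachable.**
This is clear for $G_0$. An assignment $y<x$ has the form $s01^{m-i}$ and falsifies some clause $\kappa$. The letter $(i,\kappa,1)$ maps $[y]$ to $[s10^{m-i}]$, which represents the next assignment. So $[y]$ is reachable for all $y\le x$. The letter $(i,\kappa,0)$ maps $[y]$ to $[s0]$. When $s1$ is a prefix of $x$, we have $s01^{m-i}<x$, so $[s0]$ is reachable.

**The cone of $G$ contains the reachable vectors.**
A vector with one token $F$ lies in this cone as soon as it dominates $F+J$ or some $[s]\in G$ coordinatewise. In particular, the cone contains $[y]$ for every assignment $y\le x$, including the initial one.

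It remains to check the images of the generators. This is immediate for $G_0$ and for the letters $r_g$, so consider a letter $(i,\kappa,\beta)$. The image of $[x]$ contains $J$, since $x$ satisfies $\kappa$ or $x_i=1$. Let $[s0]\in G$, and suppose that its image does not contain $J$. Then $i\ge|s0|$. If $i>|s0|$, the image dominates $[s0]$. If $i=|s0|$, the image is $[s0]$ or $[s10^{m-i}]$, and $s10^{m-i}\le x$.

**Deciding the formula.**
The set $G$ has at most $3m+3$ elements, all with entries $0$ or $1$. So $L$ has a minimal PRFA with at most $3m+4$ states, and by Cramer's rule a basic one has weights with polynomially many bits. The algorithm therefore returns a PRFA in polynomial time, and its state languages have convex hull $C(L)$.

If $x\ne1^m$, every element of $G$ containing $F$ also contains $J$ or some $(j,0)$. Hence $[1^m]$ lies in the cone if and only if the formula is unsatisfiable. Whether the corresponding mixture lies in $C(L)$ is decided by a linear program. □

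The set $H(L)$ and its values can be computed from a PFA in polynomial time. So, unless P = NP, no polynomial time learner can return a PRFA from $H(L)$ alone, or from any other set of words that is efficiently computable from a PFA. Probability and equivalence queries can also be answered efficiently from a PFA, so they do not suffice either.

### 6.3 Intermediate hypotheses

On a sample which is not characteristic, `minPRFA` may return a PFA which is not residual. The reason is the hardness of residuality [12], which we use in the following form.

**Theorem 6.** *Suppose that a polynomial time algorithm returns a rational PRFA on every rational rich sample, and has characteristic samples of length polynomial in $n,k,b$. Then* NP = PSPACE.

*Proof.* Deciding whether a non deterministic automaton rejects some word is PSPACE-complete [17]. Given such an automaton, take as tokens its states together with $F$, $J$ and $Y$. The initial vector is $F$ plus the initial states. Each letter of the automaton maps a state to the sum of its successors, fixes $F$ and $J$, and erases $Y$. For each token $t$, a letter $r_t$ maps $F$ to $t$, maps $J$ and the accepting states to $J$, and erases the other tokens.

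If a word $u$ is rejected, then $ur_t$ produces $t$ for every $t$, so the associated PFA is a minimal PRFA. If no word is rejected, every reachable vector containing $Y$ also contains $J$, so $L_Y$ is not a residual.

Now guess a set of words of polynomial total length, compute their values, and run the algorithm. Accept if its output generates $L$ and has a state generating $L_Y$. In the first case a characteristic sample leads to acceptance, since $L_Y$ is a vertex of $C(L)$. In the second case no sample does, since the output is always a PRFA. So the problem is in NP. □

## Conclusion

Identification of PRFA from exact probabilities was known at a cost polynomial in the minimal prefix PRFA, which can be doubly exponential in the minimal one. For real weights, $O(kn^2)$ pairs are enough. For rational weights, $O(kn^3)$ letters are enough as well, and a minimal PRFA is identified from polynomial time and data. Under standard complexity assumptions, this requires both a hint and the freedom to make non residual intermediate hypotheses.

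By Theorem 1, the language and the support of a basic minimal PRFA determine its weights. We do not know whether the weights can be computed from these two in polynomial time. If so, the hint could be reduced to the support alone.

## References

1. de la Higuera, C.: Characteristic sets for polynomial grammatical inference. Machine Learning **27** (1997) 125–138
2. Denis, F., Lemay, A., Terlutte, A.: Learning regular languages using RFSAs. Theoretical Computer Science **313** (2004) 267–294
3. Esposito, Y., Lemay, A., Denis, F., Dupont, P.: Learning probabilistic residual finite state automata. In: ICGI 2002. Volume 2484 of LNAI, Springer (2002) 77–91
4. Denis, F., Esposito, Y.: Residual languages and probabilistic automata. In: ICALP 2003, Springer (2003)
5. Denis, F., Esposito, Y.: Learning classes of probabilistic automata. In: COLT 2004, Springer (2004)
6. Glaude, H., Pietquin, O.: PAC learning of probabilistic automaton based on the method of moments. In: ICML 2016. Volume 48 of PMLR (2016) 820–829
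7. Chu, W., Chen, S., Bonsangue, M.: Learning probabilistic automata using residuals. In: ICTAC 2021. Volume 12819 of LNCS, Springer (2021) 295–313
8. Beimel, A., Bergadano, F., Bshouty, N.H., Kushilevitz, E., Varricchio, S.: Learning functions represented as multiplicity automata. Journal of the ACM **47** (2000) 506–530
9. Denis, F., Esposito, Y., Habrard, A.: Learning rational stochastic languages. In: COLT 2006, Springer (2006)
10. Kakade, S.M., Krishnamurthy, A., Mahajan, G., Zhang, C.: Learning hidden Markov models using conditional samples. arXiv:2302.14753 (2023)
11. Liu, A., Moitra, A.: Model stealing for any low-rank language model. arXiv:2411.07536 (2024)
12. Denis, F., Esposito, Y.: On rational stochastic languages. Fundamenta Informaticae **86** (2008) 41–77
13. Goldman, S.A., Mathias, H.D.: Teaching a smarter learner. Journal of Computer and System Sciences **52** (1996) 255–267
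14. Parekh, R., Honavar, V.: On the relationship between models for learning in helpful environments. In: ICGI 2000. Volume 1891 of LNAI, Springer (2000)
15. von zur Gathen, J., Gerhard, J.: Modern Computer Algebra. Third edition, Cambridge University Press (2013)
16. Tzeng, W.G.: A polynomial-time algorithm for the equivalence of probabilistic automata. SIAM Journal on Computing **21** (1992) 216–227
17. Meyer, A.R., Stockmeyer, L.J.: The equivalence problem for regular expressions with squaring requires exponential space. In: 13th Symposium on Switching and Automata Theory (1972) 125–129
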